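\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of the Gradient Error Bound for\\
Lanczos Quadrature of Hermitian Matrix Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lanczos estimate of $u^*f(A(\theta))u$ can be differentiated approximately
by freezing the Krylov basis. Singh, Barros, and Li found an exact formula for
the resulting error and bounded it in terms of polynomial approximation of $f'$.
We give a shorter proof of their theorem, with the same hypotheses and the same
constant. It uses one product-rule computation twice. Applied to a rank-two
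modification of $A$ that leaves the Krylov subspace invariant, the computation
gives the error formula. Applied to $A$ itself, it shows that the error vanishes
on polynomials of low degree, which gives the bound. The argument needs no
Fr\'echet derivatives, no commutator identity, and no information about the
entries of the tridiagonal matrix.
\end{abstract}

\section{Introduction}

Fitting a Gaussian process, measuring the sensitivity of a network, and learning
a Hamiltonian all call for derivatives of quadratic forms
\[
    u^*f(A(\theta))u
\]
with $A(\theta)$ large and Hermitian. The form itself is usually estimated by
Lanczos quadrature \citep{golub2010}, which evaluates $f$ on a small compression
$T=V^*AV$.

Both $A$ and the basis $V$ move with $\theta$. Adjoint recurrences account for
both motions and return the exact derivative of the estimate
\citep{kramer2024}. Holding $V$ fixed avoids the backward recurrence, and amounts
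to using the low-rank Fr\'echet approximation of \citet{kandolf2021} and
\citet{kressner2019}. The main theorem of \citet[Theorem~2]{singh2026}
identifies and bounds the difference between these two gradients. Their proof,
the only earlier one we know, differentiates $T$. The rotation of the basis
inside the Krylov subspace then produces a commutator, which one lemma shows to
be harmless. A second lemma uses the band structure of $T$ to remove polynomials
from the remaining term.

We differentiate a different matrix. Subtracting the Lanczos residual from $A$
gives a matrix $B$ for which the quadrature is exact. The exact gradient is then
the frozen-basis formula with $\partial_\theta B$ in place of
$\partial_\theta A$, and the error is read off from the rank-two matrix $B-A$.

This note provides:
\begin{itemize}
    \item A single lemma, proved by the product rule, that replaces the
    sensitivity theorem and both of these lemmas.
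    \item A complete proof of the error identity and bound for every
    continuously differentiable $f$. Beyond linear algebra and calculus, it uses
    only the Weierstrass approximation theorem.
\end{itemize}

\section{Problem setup and model assumptions}
\label{sec:problem}

Let $A(\theta)\in\mathbb R^{n\times n}$ be symmetric and continuously
differentiable for $\theta$ in an open interval $\Theta$. A dot denotes
$\partial_\theta$, and $E=\dot A$. Several parameters are handled one direction
at a time, and the complex case is covered in Appendix~\ref{app:hermitian}.
We fix a vector $u\neq0$, an interval $\mathcal I=[a,b]$ with $a<b$ that contains
the spectrum of every $A(\theta)$, and a real function $f\in C^1(\mathcal I)$.
All arithmetic is exact.

We write $\Pi_k$ for the polynomials of degree at most $k$,
$\|\cdot\|_\infty$ for the maximum norm on $\mathcal I$, and
\[
    \mathcal E_k(h;\mathcal I)=\min_{q\in\Pi_k}\|h-q\|_\infty,
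    \qquad
    \mathcal K_k(M,u)=\operatorname{span}\{u,Mu,\ldots,M^{k-1}u\}.
\]

\section{Background}
\label{sec:background}

\subsection{Lanczos quadrature}

Suppose that Lanczos, started from $v_1=u/\|u\|_2$, does not break down before
step $m$. It returns an orthonormal basis $V=[v_1,\ldots,v_m]$ of
$\mathcal K_m(A,u)$, the matrix $T=V^\top AV$, and a residual
$r_m=Av_m-VTe_m$, possibly zero, such that
\begin{equation}
    AV=VT+r_me_m^\top,\qquad V^\top r_m=0.
    \label{eq:lanczos}
\end{equation}
These quantities are built from $A$ by arithmetic operations and by normalizing
nonzero vectors. After shrinking $\Theta$ around the parameter of interest, they
are therefore defined and continuously differentiable on all of $\Theta$.
The eigenvalues of $T$ are Rayleigh quotients of $A$ and so lie in $\mathcal I$.
The quadrature estimate is
\[
    \widehat\phi_f(\theta)=\|u\|_2^2\,e_1^\top f(T)e_1 .
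\]

\subsection{The projected gradient}

Diagonalize $T=Q\operatorname{diag}(\lambda_1,\ldots,\lambda_m)Q^\top$ with $Q$
orthogonal, and put $c=Q^\top e_1$. Following \citet{singh2026}, define the
symmetric matrix
\begin{equation}
    G_f=\|u\|_2^2\,Q\bigl((cc^\top)\circ F\bigr)Q^\top,
    \qquad
    F_{ij}=
    \begin{cases}
        \dfrac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j},
            &\lambda_i\neq\lambda_j,\\[1.5ex]
        f'(\lambda_i),&\lambda_i=\lambda_j,
    \end{cases}
    \label{eq:G}
\end{equation}
where $\circ$ is the entrywise product. The gradients to be compared are
\[
    g_{\mathrm{exact}}=\partial_\theta\widehat\phi_f,
    \qquad
    g_{\mathrm{approx}}=\tr(VG_fV^\top E)=\tr(G_fV^\top EV).
\]
Both are linear in $f$. We use \eqref{eq:G} only as a definition. The existence
of $g_{\mathrm{exact}}$ will come out of the proof.

\section{Gradient error through a rank-two modification}
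\label{sec:main}

\subsection{Derivatives of matched moments}

The moments $e_1^\top T^je_1$ can be represented through matrices other than $A$.
Each representation gives a formula for their derivatives in which $\dot V$ does
not appear explicitly.

\begin{lemma}[Differentiated moment matching]
\label{lem:moments}
Let $k\geq1$, and let $M(\theta)\in\mathbb R^{n\times n}$ be symmetric and
differentiable. Suppose that for all $\theta\in\Theta$,
\[
    V^\top MV=T
    \qquad\text{and}\qquad
    \mathcal K_k(M,u)\subseteq\range V .
\]
Then $\partial_\theta\widehat\phi_p=\tr(G_pV^\top\dot MV)$ for every $p\in\Pi_k$.
\end{lemma}

We apply the lemma to two matrices. The first is
\begin{equation}
    B=A-r_mv_m^\top-v_mr_m^\top ,
    \label{eq:B}
\end{equation}
for which every $k$ is allowed. The second is $A$, with $k=m$.

\subsection{Error identity and bound}

\begin{theorem}[{\citet[Theorem~2]{singh2026}}]
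\label{thm:main}
In the setting of Sections~\ref{sec:problem} and~\ref{sec:background}, let
$\xi_m=\dot V^\top r_m$. Then $\widehat\phi_f$ is differentiable,
\begin{equation}
    g_{\mathrm{exact}}-g_{\mathrm{approx}}=2e_m^\top G_f\,\xi_m ,
    \label{eq:identity}
\end{equation}
and
\begin{equation}
    |g_{\mathrm{exact}}-g_{\mathrm{approx}}|
    \leq2\|u\|_2^2\,\|\xi_m\|_2\,\mathcal E_{m-1}(f';\mathcal I).
    \label{eq:bound}
\end{equation}
In particular, for fixed $\|u\|_2$, the error converges to zero along any
sequence on which $\|\xi_m\|_2$ is bounded and
$\mathcal E_{m-1}(f';\mathcal I)\to0$. At a parameter where $\mathcal K_m(A,u)$
is invariant under $A$, the residual $r_m$ is zero and the two gradients agree.
\end{theorem}

Appendix~\ref{app:proofs} contains the full proofs of both statements.

\subsection{Relation to earlier arguments}

The proof in \citep{singh2026} starts from the divided-difference formula for the
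Fr\'echet derivative, which gives $g_{\mathrm{exact}}=\tr(G_f\dot T)$. The
derivative $\dot T$ contains the commutator of $T$ with $S=V^\top\dot V$. The
vanishing-commutator lemma of that paper removes this term using $S^\top=-S$ and
$Se_1=0$. Its boundary-annihilation lemma then uses the zero pattern of the
powers of $T$, together with $e_1^\top\xi_m=0$, to prepare the bound. None of
these steps occurs here. The matrix $B$ depends on the Krylov subspace and not on
its basis, so there is no rotation to cancel. The vanishing of the error on
$\Pi_m$ is a second instance of Lemma~\ref{lem:moments}.

The ingredients are known. The matrix \eqref{eq:B} is the classical backward
error that makes an approximate invariant subspace exact; see \citet{kahan1982},
and \citet{stewart2002} for a Krylov analogue. The induction in
Lemma~\ref{lem:moments} is the usual polynomial exactness argument
\citep{saad1992}, in the form for a containing subspace found in
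\citep[Lemma~2.1]{kressner2026}. Exactness of $VG_pV^\top$ on $\Pi_m$ and the
reduction to approximating $f'$ appear in \citep[Sections~4--5]{kressner2019}.
Passing from monomials to $C^1$ functions is the textbook route to the
Daleckii--Krein formula \citep[Section~V.3]{bhatia1997}. The norm estimate
\eqref{eq:G-norm} below and its use in the last step are as in
\citep{singh2026}. Our contribution is to differentiate the backward error along
$\theta$, so that one computation yields both parts of the theorem.

\section{Limitations and future work}

The theorem is that of \citet{singh2026}, and the new proof has the same scope.
It compares $g_{\mathrm{approx}}$ with the derivative of the quadrature rather
than with that of $u^\top f(A)u$, and it does not estimate $\|\xi_m\|_2$. It also
relies on exact orthogonality. Backward models of finite-precision Lanczos, such
as the one in \citep{chen2026}, likewise remove a residual by a symmetric
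correction. We do not know whether they can be differentiated in a useful way.

\appendix

\section{Proofs for Section~\ref{sec:main}}
\label{app:proofs}

Both $\widehat\phi_f$ and $G_f$ scale with $\|u\|_2^2$, so we take $\|u\|_2=1$,
that is, $u=Ve_1$. Two facts follow directly from \eqref{eq:G}. The divided
difference of $x^j$ is $\sum_{s+t=j-1}x^sy^t$, with $s,t\geq0$, so
\begin{equation}
    G_{x^j}=\sum_{s+t=j-1}T^se_1e_1^\top T^t .
    \label{eq:G-monomial}
\end{equation}
The mean value theorem bounds each divided difference of $h\in C^1(\mathcal I)$
by $\|h'\|_\infty$, and $\|cc^\top\|_F=1$, so
\begin{equation}
    \|G_h\|_F\leq\|h'\|_\infty .
    \label{eq:G-norm}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For $1\leq j\leq k$, the vector $M^{j-1}u$ is fixed by $VV^\top$, so
$V^\top M^ju=T\,V^\top M^{j-1}u$. Hence $V^\top M^ju=T^je_1$ for $j\leq k$. This
gives $u^\top M^ju=e_1^\top T^je_1$ for $j\leq k$, and $M^ju=VT^je_1$ for $j<k$.
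By the product rule and \eqref{eq:G-monomial}, for $0\leq j\leq k$,
\[
    \partial_\theta\bigl(e_1^\top T^je_1\bigr)
    =\partial_\theta\bigl(u^\top M^ju\bigr)
    =\sum_{s+t=j-1}(M^su)^\top\dot M\,(M^tu)
    =\tr\bigl(G_{x^j}V^\top\dot MV\bigr).
\]
The claim follows by linearity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The identity: take $M=B$.}
By \eqref{eq:lanczos} and \eqref{eq:B}, $BV=AV-r_me_m^\top=VT$. Thus
$V^\top BV=T$ and $\range V$ is invariant under $B$, so Lemma~\ref{lem:moments}
applies for every $k$. Since $V^\top r_m=0$ for all $\theta$, we have
$V^\top\dot r_m=-\xi_m$. Differentiate \eqref{eq:B} and compress to $V$. The two
terms containing $\dot v_m$ vanish because $V^\top r_m=0$, which leaves
\begin{equation}
    V^\top\dot BV=V^\top EV+\xi_me_m^\top+e_m\xi_m^\top .
    \label{eq:Bdot}
\end{equation}
Hence every polynomial $p$ satisfies
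\begin{equation}
    \partial_\theta\widehat\phi_p=\tr(G_pV^\top EV)+2e_m^\top G_p\,\xi_m .
    \label{eq:poly}
\end{equation}

For general $f$, approximate $f'$ by the Weierstrass theorem and integrate. This
gives polynomials $p_\nu$ with $p_\nu\to f$ and $p_\nu'\to f'$ uniformly on
$\mathcal I$. Then $\widehat\phi_{p_\nu}\to\widehat\phi_f$, and by
\eqref{eq:G-norm}, $G_{p_\nu}\to G_f$ uniformly in $\theta$. As $V$, $E$, and
$\xi_m$ are continuous, the derivatives \eqref{eq:poly} converge locally
uniformly. So $\widehat\phi_f$ is differentiable and \eqref{eq:poly} holds with
$f$ in place of $p$. This is \eqref{eq:identity}.

\paragraph{The bound: take $M=A$.}
Lemma~\ref{lem:moments} with $k=m$ says that
$g_{\mathrm{exact}}=g_{\mathrm{approx}}$ for each $p\in\Pi_m$. Replacing $f$ by
$f-p$ therefore leaves the error unchanged, and \eqref{eq:identity} and
\eqref{eq:G-norm} give
\[
    |g_{\mathrm{exact}}-g_{\mathrm{approx}}|
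    =2\,|e_m^\top G_{f-p}\,\xi_m|
    \leq2\|\xi_m\|_2\,\|f'-p'\|_\infty .
\]
Since $p'$ ranges over all of $\Pi_{m-1}$, this proves \eqref{eq:bound}, and the
convergence statement follows. Finally, if $\range V$ is invariant under $A$,
then $r_m$ lies in $\range V$ and is orthogonal to it. So $r_m=0$ and $\xi_m=0$,
and the gradients agree by \eqref{eq:identity}. \qed

\subsection{Complex Hermitian matrices}
\label{app:hermitian}

For Hermitian $A(\theta)$ and complex $u$, read every transpose as a conjugate
transpose. The lemma and its proof are unchanged, and \eqref{eq:Bdot} becomes
$V^*\dot BV=V^*EV+\xi_me_m^*+e_m\xi_m^*$ with $\xi_m=\dot V^*r_m$. The error is
then $2\operatorname{Re}(e_m^*G_f\,\xi_m)$, and \eqref{eq:bound} follows as
before. This recovers the complex version stated in \citep{singh2026}.

\end{document}
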